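# Minimax Exponents For Matching With A Monotone Single-Index Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

How closely can units be matched on an unknown propensity score? We answer this question when the score is a monotone function of a linear index of $k\ge2$ covariates, with $k$ fixed. The matches for $n$ units are formed from their covariates and a pilot sample of size $n$. For strata of size about $s$, $2\le s\le\sqrt n$, the minimax mean absolute difference of scores within strata is $n^{-1/2}(s/\sqrt n)^{1/k}$, up to logarithms. The upper bound holds for every covariate distribution and every monotone link. The lower bound holds already for a logit model with uniform covariates.

We also determine how many pairs can be formed whose treatments are asymptotically indistinguishable, in total variation, from treatments randomized within pairs. Assume overlap and a covariate density bounded above and below on a cube. Uniformly over monotone links, almost all units can be kept if $k=2$, and no positive fraction can be kept if $k\ge3$. In the latter case the optimal number of pairs is $n^{(5k+9)/(6k+6)}$, up to a logarithm. Finally, jackknifed stratum means give uniformly valid $\sqrt n$-inference for regular smooth moment conditions, with no smoothness of the link or of the correction term.

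## 1 Introduction

We consider semiparametric models whose nuisance function is a conditional mean of the form

$$p_0(x)=E[T\mid X=x]=F_0(x'\alpha_0). \tag{1}$$

Here $T\in[0,1]$, $X\in\mathbb R^k$, and the vector $\alpha_0$ and the nondecreasing link $F_0:\mathbb R\to[0,1]$ are unknown. In the leading case, $T$ is a treatment indicator and $p_0$ is the propensity score. Throughout, $k\ge2$ is fixed.

There are two independent i.i.d. samples of size $n$ from the same population, the *pilot* and the *target*. A *rule* groups the target units. It may use the pilot values of $(X,T)$, the target covariates, and independent randomization. It uses neither outcomes nor the target values of $T$. Write $p_i=p_0(X_i)$. The *imbalance* of a partition $\mathcal S$ of the target units is

$$\Delta(\mathcal S)=\frac1n\sum_{S\in\mathcal S}\frac1{|S|}\sum_{i,j\in S}|p_i-p_j|. \tag{2}$$

### 1.1 Motivation and challenges

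Xu (2020) observed that a moment function with a plug-in isotonic estimator can behave as if it had been Neyman-orthogonalized. The source of this property is that isotonic regression is a stratification: it cuts the sample into blocks and reports block means. For scalar $X$, the order in which to cut is known. For vector $X$ it must be learned, and Xu's single-index results rely on a differentiable link, a regularly estimable index, and monotonicity along all indices near $\alpha_0$. This leaves open how homogeneous the strata can be made when monotonicity is all that is known.

Two levels of accuracy are of interest. If $\Delta=o_p(n^{-1/2})$, residual confounding is negligible for the mean of any bounded outcome, however irregular its regression on $X$. If the *sum* of $(p_i-p_j)^2$ over matched pairs tends to zero, then under overlap the pairs can be analyzed as a randomized experiment, with any test statistic.

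Neither standard matching variable is accurate enough by itself. In a regular model the index is known only to order $n^{-1/2}$, and nearest neighbors in $X$ are $n^{-1/k}$ apart. Our constructions make these two errors multiply. The main difficulty is that the link may jump and the covariates may be discrete or singular, so no Taylor expansion is available and $\alpha_0$ need not be identified.

### 1.2 Examples and Literature

**Example 1: Inverse probability weighting.** For an outcome $Y$, under unconfoundedness and overlap, the average treatment effect (ATE) solves

$$E\left[\frac{TY}{p_0(X)}-\frac{(1-T)Y}{1-p_0(X)}-\beta_0\right]=0. \tag{3}$$

Replacing $p_0$ by stratum means gives subclassification (Rosenbaum and Rubin, 1984). Wang and Zhou (2016) obtain $\sqrt n$-consistency with many subclasses under a parametric score. Xu (2020) and Liu and Qin (2022) treat model (1) under regularity conditions, building on Balabdaoui, Groeneboom, and Hendrickx (2019). Matching on $X$ alone has a bias of order $n^{-1/k}$ in general (Abadie and Imbens, 2006). Jin (2026) justifies unadjusted inference after covariate matching in at most three dimensions and shows that this restriction is sharp in that setting.

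**Example 2: Paired randomization tests.** A matched study is often analyzed by swapping treatments at random within pairs. Inexact matching can invalidate matched analyses even asymptotically (Sävje, 2022; Guo and Rothenhäusler, 2023). Berrett et al. (2020) bound the size distortion of permutation tests by a total variation distance. Pimentel and Huang (2023) use this bound to justify tests based on estimated assignment probabilities, for a logit score fitted on a pilot of larger order than the study.

Matching on covariates within propensity calipers is due to Rosenbaum and Rubin (1985). Hansen (2023) relates calipers to the precision of the estimated index. Our rules belong to this family. We know of no published minimax rate for (2), or for the number of pairs that can be treated as randomized.

### 1.3 Contribution and structure of this paper

For rules as defined above, we obtain four results.

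1. The minimax imbalance under (1), for strata of size about $s\le\sqrt n$, is $n^{-1/2}(s/\sqrt n)^{1/k}$ up to logarithms. For $s=2$ this is $n^{-(k+1)/(2k)}$, which is below $n^{-1/2}$ in every dimension.

2. Smoothness cannot take the place of monotonicity. For links with $r$ bounded derivatives and $k\ge2r+1$, the minimax imbalance is polynomially larger than $n^{-1/2}$.

3. Under overlap and a density bounded above and below on a cube, the largest paired experiment that can be extracted uniformly over (1) has size $n^{\min\{1,(5k+9)/(6k+6)\}}$, up to a logarithm. A positive fraction of the sample can be kept if and only if $k=2$.

4. One stratification gives uniformly valid inference for all moment conditions satisfying A2–A4 below. At each such distribution, the estimator has the influence function of the orthogonalized moment.

Section 2 treats imbalance, Section 3 randomization inference, and Section 4 Z-estimation. The proofs are in the Appendix.

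## 2 Stratification with a monotone index

The only assumption in the construction is the following.

**A1** Model (1) holds. The distribution of $X$ on $\mathbb R^k$ is arbitrary.

### 2.1 Properties of a two-step rule

Fix $2\le s\le\sqrt n$, and let $\phi_\ell(j)=\sqrt{j(\ell-j)}$.

**Step 1: Choose blocks by their balance.** Give each of the $2n$ units an independent uniform tie-breaker. Every $a\in\mathbb R^k$ then orders the units by $X_i'a$. Let $\Sigma$ be the set of these orders. Cut each $\sigma\in\Sigma$ into consecutive blocks with sizes in $[b,2b)$, where $b=4\lceil\sqrt n\rceil$.

For $\sigma,\pi\in\Sigma$, suppose that unit $i$ lies in a $\sigma$-block of size $\ell$ and has $\pi$-rank $r$ within it. Its score is

$$a_i^{\sigma\pi}=\phi_\ell(r-1)-\phi_\ell(r).$$

These are the contrasts of Abelson and Tukey (1963). In the spirit of Yatracos (1985), we select the order whose blocks leave the least for any rival order to explain:

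$$\hat\sigma\in\arg\min_{\sigma\in\Sigma}\ \max_{\pi\in\Sigma}\ \sum_{i\in\text{pilot}}a_i^{\sigma\pi}T_i. \tag{4}$$

The quantity controlled by (4) is

$$Q(\sigma)=\sum_{\text{blocks }B\text{ of }\sigma}\int_0^1\phi_{|B|}\big(\#\{i\in B:p_i>t\}\big)\,dt .$$

**Lemma 1.** *Under A1, for large $n$, $E\,Q(\hat\sigma)\le C\sqrt n\log n$. With probability at least $1-C/n$, every block of $\hat\sigma$ contains at least $\sqrt n$ target units. The constant $C$ depends only on $k$.*

**Step 2: Split each block so that no hyperplane cuts many strata.** For a partition $\mathcal S$ and a set of units $H$, define

$$\operatorname{cut}(\mathcal S,H)=\sum_{S\in\mathcal S}\frac{2\,|S\cap H|\,|S\setminus H|}{|S|}.$$

**Lemma 2.** *Let $x_1,\dots,x_\ell\in\mathbb R^k$ and $2\le s\le\ell$. There is a random partition $\mathcal S$ of $\{1,\dots,\ell\}$, with sizes in $[s,2s)$, such that*

$$E\operatorname{cut}(\mathcal S,H)\le C(\log\ell)^2(s/\ell)^{1/k}\,\phi_\ell(|H|)$$

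*for every set $H$ of indices cut off by a halfspace. The constant $C$ depends only on $k$.*

We apply Lemma 2 to the target units of each block of $\hat\sigma$. On the exceptional event of Lemma 1, we use any partition with sizes in $[s,2s)$. Call the result $\hat{\mathcal S}$.

**Remark 1.** Lemma 2 is related to the low-crossing spanning trees of Chazelle and Welzl (1989). Har-Peled and Sharir (2011) obtain square-root dependence on $|H|$ in the plane. Sharir and Zaban (2013) obtain the power $1/(k(k-1))$ in higher dimensions. We need the square root in every dimension, because it is the function $\phi_\ell$ that Step 1 controls. Both steps are finite optimization problems; we make no claim about their practical cost.

### 2.2 The minimax imbalance

**Theorem 1 (Imbalance).** *There are $c,C>0$, depending only on $k$, such that for large $n$ and all $2\le s\le\sqrt n$:*

*(i) Under A1,*
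$$E\,\Delta(\hat{\mathcal S})\le C(\log n)^3\,n^{-1/2}(s/\sqrt n)^{1/k}.$$

*(ii) For every rule whose strata have at least $s$ units, there is a logit model with $X$ uniform on $[0,1]^k$ in which*
$$E\,\Delta\ge c\,n^{-1/2}(s/\sqrt n)^{1/k}.$$

Thus an unknown, possibly discontinuous link and an arbitrary covariate distribution together cost at most a logarithmic factor.

### 2.3 The case that the link is smooth but not monotone

**Proposition 1.** *Let $r\ge1$ be an integer and $k\ge2r+1$. In (1), replace monotonicity by the conditions that $\|\alpha_0\|=1$ and that the first $r$ derivatives of $F_0$ are bounded by one. Then, for large $n$, every rule whose strata have at least two units satisfies $\sup E\,\Delta\ge c\,n^{-2r/(4r+1)}$ over this model, where $c>0$ depends only on $k$ and $r$.*

Since $2r/(4r+1)<1/2$, no fixed number of derivatives achieves in all dimensions what monotonicity achieves in Theorem 1.

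## 3 Randomization inference

A rule now selects $M$ disjoint pairs of target units and may leave the others unmatched. Condition on everything the rule uses. Let $\mathcal L$ be the law of the target treatment vector. Let $\mathcal L^*$ be its law after the two entries of each pair are swapped independently with probability $1/2$. Define

$$\mathrm{TV}=\sup_A|\mathcal L(A)-\mathcal L^*(A)|.$$

Under $\mathcal L^*$, the pairs with exactly one treated unit form a paired randomized experiment. Fix $L\ge4$ and assume:

**B1** $T\in\{0,1\}$ and $1/L\le p_0\le1-1/L$.

**B2** $X$ takes values in $[0,1]^k$ and has a density between $1/L$ and $L$ there.

A sequence $M_n$ is *attainable* if some rules select $M_n$ pairs with $E\,\mathrm{TV}\to0$, uniformly over A1, B1, and B2. These rules may depend on $L$. Put

$$\kappa=\frac{5k+9}{6k+6}.$$

**Theorem 2 (Largest experiment).** *Let $0<\varepsilon<1$.*

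*(i) If $k=2$, then $\lfloor(1-\varepsilon)n/2\rfloor$ is attainable.*

*(ii) If $k\ge3$, then $\lfloor n^\kappa/\log n\rfloor$ is attainable.*

*(iii) If $k\ge3$, then every attainable sequence is $o(n^\kappa)$.*

*(iv) For every $k\ge2$, there are rules with $\lfloor(1-\varepsilon)n/2\rfloor$ pairs such that $E\,\mathrm{TV}\to0$ at each fixed distribution that satisfies A1, B1, and B2 and has a Lipschitz link.*

The exponent $\kappa$ equals $1$ for $k=3$ and $29/30$ for $k=4$, and it decreases to $5/6$. The obstruction in (iii) is a link with about $n^{1/3}$ jumps of height about $n^{-1/3}$, whose positions the pilot cannot resolve. By Theorem 1, such links are no harder than a logit link for mean absolute imbalance, up to logarithms. By (iii) and (iv), they are harder for randomization inference.

**Example 2 continued:** Under unconfoundedness and the sharp null of no effect, conditioning on the outcomes leaves $\mathcal L$ unchanged. Every paired randomization test of nominal level $a$ therefore has size at most $a+E\,\mathrm{TV}$, whatever the statistic and the outcome distribution. In (i) and (iv), one pilot can serve any fixed number of target samples, so its share of the data can be made as small as desired.

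## 4 Z-estimation with plug-in stratum means

Let $Z$ contain $(X,T)$. Suppose that $E[m(Z,\beta_0,p_0(X))]=0$, where $m$ takes values in $\mathbb R^d$ and $\beta_0$ lies in a compact convex set $\mathfrak B\subset\mathbb R^d$. For a constant $L$, assume:

**A2** $m(z,\beta,u)$ is three times continuously differentiable in $(\beta,u)\in\mathfrak B\times[0,1]$. It and these derivatives are bounded in norm by $\bar m(z)$, where $E[\bar m(Z)^4\mid X]\le L$.

**A3** $\mathfrak B$ contains the ball of radius $1/L$ around $\beta_0$, and $\|E\,m(Z,\beta,p_0(X))\|\ge\|\beta-\beta_0\|/L$ on $\mathfrak B$.

**A4** $E\{v'm(Z,\beta_0,p_0(X))-c(X)(T-p_0(X))\}^2\ge1/L$ for all unit vectors $v$ and measurable functions $c$.

A3 is an identification condition, and A4 excludes a degenerate variance. Define

$$\Gamma=E[\partial_\beta m(Z,\beta_0,p_0(X))],\qquad\delta(X)=E[\partial_u m(Z,\beta_0,p_0(X))\mid X].$$

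The correction term of Newey (1994) is $\delta(X)(T-p_0(X))$. Our assumptions make $\delta$ bounded but require neither continuity nor bounded variation.

Given $N$ i.i.d. observations, put $G=\lceil\log N\rceil$ and form $G+1$ folds of size $n=\lfloor N/(G+1)\rfloor$. Fold $0$ is the pilot. Stratify each other fold separately by the rule of Section 2, with $s=\lceil n^{2/5}\rceil$ and fresh randomization.

For a unit $i$ in stratum $S$, split $S\setminus\{i\}$ by label into sets $A_i$ and $B_i$ whose sizes differ by at most one. Let $\hat p_i^A$ and $\hat p_i^B$ be the means of $T$ over these sets. We use the half-sample jackknife of Quenouille (1956):

$$\hat m_g(\beta)=\frac1n\sum_{i\in\text{fold }g}\left\{2m\Big(Z_i,\beta,\frac{\hat p_i^A+\hat p_i^B}2\Big)-\frac{m(Z_i,\beta,\hat p_i^A)+m(Z_i,\beta,\hat p_i^B)}2\right\}.$$

Let $\hat m=G^{-1}\sum_{g=1}^G\hat m_g$, and let $\hat\beta$ minimize $\|\hat m(\beta)\|$ over $\mathfrak B$. As in Ibragimov and Müller (2010), the variance is estimated across folds:

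$$\hat\Gamma=\partial_\beta\hat m(\hat\beta),\qquad\hat\Omega=\frac nG\sum_{g=1}^G\hat m_g(\hat\beta)\hat m_g(\hat\beta)',\qquad\hat V=\hat\Gamma^{-1}\hat\Omega(\hat\Gamma^{-1})'.$$

**Theorem 3 (Automatic orthogonality).** *(i) Along every sequence of distributions satisfying A1–A4 with the same $L$,*
$$\sqrt N\,\hat V^{-1/2}(\hat\beta-\beta_0)\xrightarrow{d}N(0,I_d).$$

*(ii) At every fixed distribution satisfying A1–A4,*
$$\hat\beta-\beta_0=-\Gamma^{-1}\frac1N\sum_{i=1}^N\big\{m(Z_i,\beta_0,p_i)+\delta(X_i)(T_i-p_i)\big\}+o_p(N^{-1/2}).$$

The strata do not depend on $m$, and $\delta$ is never estimated. Hirshberg and Wager (2021) also dispense with smoothness of the correction term, using weights fitted for a given linear functional.

**Example 1 continued:** Suppose that B1 holds, $E[Y^4\mid X]$ is bounded, and $E\operatorname{Var}(Y\mid X,T)$ is bounded away from zero. Extend $1/u$ and $1/(1-u)$ smoothly outside $[1/L,1-1/L]$, and take $\mathfrak B$ to be a large interval. Then (3) satisfies A2–A4 for a suitable constant. Under A1, Theorem 3 gives uniformly valid confidence intervals, and $\hat\beta$ attains the ATE bound of Hahn (1998).

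## 5 Conclusion

Under a monotone single-index model, units can be matched on the true propensity score with mean absolute error $o(n^{-1/2})$, in any fixed dimension and for any covariate distribution. This suffices for plug-in inference on regular smooth moment conditions. Reproducing a randomized experiment in total variation is harder. Under B1 and B2, it is uniformly possible for almost the whole sample with two covariates, and only for a vanishing fraction with three or more. Our lower bounds concern rules that do not inspect the target treatments, and we have not determined the optimal logarithmic factors.

## A Mathematical appendix

Constants $c,C$ depend only on the quantities held fixed in the statement being proved, and $n$ is large. Auxiliary symbols are local to each subsection. Besides elementary concentration and information inequalities, we use three published facts.

**(F1)** Let $\mathcal A$ be the class of intersections of at most two halfspaces in $\mathbb R^k$. It induces polynomially many subsets of a finite set. For an i.i.d. sample of size $n$, let $N_A$ be the number of points in $A$. With probability at least $1-C/n$, we have $nP(A)\le C(N_A+\log n)$ for all $A\in\mathcal A$. For fixed $x_1,\dots,x_\ell$ and independent centered $e_i\in[-1,1]$, we have $E\sup_{A}|\sum_{x_i\in A}e_i|\le C\sqrt\ell$. See Boucheron, Bousquet, and Lugosi (2005).

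**(F2)** Let $U_n$ be a U-statistic of order two with symmetric kernel $|g|\le2$, and let $v^2=\operatorname{Var}E[g(Z_1,Z_2)\mid Z_1]$. Then $|U_n-Eg|\le C(v\sqrt{t/n}+t/n)$ with probability at least $1-4e^{-t}$ (Arcones, 1995).

**(F3)** A halfspace containing the centroid of a convex body contains at least the fraction $1/e$ of its volume (Grünbaum, 1960).

### A.1 Proof of Lemma 1

An order is determined by the signs of $\binom{2n}2$ linear forms in $a$, so $|\Sigma|\le(2n)^{2k}$.

The scores in a block increase with rank, because $\phi_\ell$ is concave. For $v_1\le\dots\le v_\ell$ in $[0,1]$, summation by parts gives

$$\sum_{r=1}^\ell\{\phi_\ell(r-1)-\phi_\ell(r)\}v_r=\sum_{j=1}^{\ell-1}\phi_\ell(j)(v_{j+1}-v_j)=\int_0^1\phi_\ell(\#\{r:v_r>t\})\,dt.$$

The $p_i$ are nondecreasing along the order $\sigma_0$ induced by $\alpha_0$. The rearrangement inequality therefore yields

$$Q(\sigma)=\max_{\pi\in\Sigma}\sum_{i=1}^{2n}a_i^{\sigma\pi}p_i, \tag{5}$$

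with the maximum attained at $\pi=\sigma_0$. The ranges of $p_i$ over the blocks of $\sigma_0$ sum to at most one, and $\phi_\ell\le\ell/2$. Hence $Q(\sigma_0)\le b$.

For $r\le(\ell+1)/2$,
$$|\phi_\ell(r)-\phi_\ell(r-1)|=\frac{\ell-2r+1}{\phi_\ell(r)+\phi_\ell(r-1)}\le\sqrt{\ell/r}.$$
By symmetry, $\sum_i(a_i^{\sigma\pi})^2\le Cn\log n$.

Label the pilot $1,\dots,n$ and the target $n+1,\dots,2n$. Dropping superscripts,

$$2\sum_{i\le n}a_iT_i-\sum_{i\le2n}a_ip_i=2\sum_{i\le n}a_i(T_i-p_i)+\sum_{i\le n}(a_ip_i-a_{n+i}p_{n+i}). \tag{6}$$

Given all covariates and tie-breakers, the first sum has independent centered terms. For the second sum, condition on the unordered pairs formed by the covariates and tie-breakers of units $i$ and $n+i$. This fixes all orders and scores, while the terms have independent fair signs. Both sums are thus conditionally sub-Gaussian with variance proxy $Cn\log n$.

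Let $\xi$ be the maximum absolute value of (6) over $\sigma$ and $\pi$. Then $E\xi\le C\sqrt n\log n$. By (4) and (5), $Q(\hat\sigma)\le Q(\sigma_0)+2\xi$, which proves the first claim.

Under the second conditioning, the number of target units in a block of size $\ell$ has mean $\ell/2$. By Hoeffding's inequality, it is below $\ell/4$ with probability at most $e^{-\ell/8}$. A union bound over all blocks of all orders proves the second claim. ∎

### A.2 Proof of Lemma 2

Let $\mathcal H$ consist of the index sets $h$ cut off by halfspaces with $1\le|h|\le\ell/2$. By complementation, these are the only sets we need to consider. Represent each by an open halfspace with no $x_i$ on its boundary.

**Step 1: Counting patterns.** Let $\lambda\ge1$. Suppose that $\mathcal A\subset\mathcal H$ carries weights $2\le w_h\le\lambda$ with $\sum_{\mathcal A}w_h\le2\lambda^2$. The *pattern* of a point is the set of members of $\mathcal A$ containing it. Call a point *shallow* if the sum of $1/w_h$ over its pattern is at most $8$. We claim that the shallow $x_i$ have at most $C_0\lambda^k$ distinct patterns, where $C_0\ge1$ depends only on $k$. The argument is a weighted combination of those of Clarkson and Shor (1989) and Seidel (1995).

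Add $k+1$ open halfspaces of weight one whose complements intersect in a simplex with all $x_i$ in its interior. Perturb all boundaries into general position without changing any pattern. Each shallow $x_i$ lies in a bounded cell of the arrangement. Every vertex of this cell is shallow and lies in the simplex. A vertex touches $2^k$ cells, so it suffices to count such vertices.

For a vertex $v$, let $D(v)$ be the set of $k$ halfspaces whose boundaries meet at $v$. Write $w(D)=\prod_{h\in D}w_h$. Retain each halfspace independently with probability $1/w_h$, and let $K$ be the complement of the union of those retained. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, each vertex to be counted is a vertex of $K$ with probability at least $e^{-16}/w(D(v))$. Their number is therefore at most

$$e^{16}\,E\sum_{v\text{ vertex of }K}w(D(v)). \tag{7}$$

If $K$ is nonempty, it is a simple polytope. Fix a generic linear function. At a vertex $v$, each $h\in D(v)$ corresponds to the edge of $K$ that leaves the boundary of $h$. Split $D(v)$ into $D^+(v)$ and $D^-(v)$ according to whether the function increases or decreases along that edge.

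The vertex $v$ is the unique minimizer on the face defined by $D^-(v)$. It is also the unique maximizer on the face defined by $D^+(v)$. Each of the two sets therefore determines $v$. Put $W=\sum_{h\text{ retained}}w_h^2$. For $0\le j\le k$, the Cauchy–Schwarz inequality gives

$$\sum_{v:|D^+(v)|=j}w(D^+(v))\,w(D^-(v))\le W^{j/2}W^{(k-j)/2}=W^{k/2}.$$

Finally, $W/\lambda^2$ is a sum of independent $[0,1]$-valued variables with total mean at most $k+3$. Its moments are bounded, so (7) is at most $C\lambda^k$.

**Step 2: Finding one stratum.** Let $\mu\ge0$ be weights on $\mathcal H$. Let $\rho(i,j)$ be the total weight of the sets containing exactly one of $i$ and $j$. Take a set $R$ of $r\ge2C_0s$ indices, and put $\theta_h=|h\cap R|/r$. We claim that some $S\subset R$ with $|S|=s$ satisfies

$$\max_{i,j\in S}\rho(i,j)\le C(\log r)(s/r)^{1/k}\sum_h\mu(h)\sqrt{\theta_h}. \tag{8}$$

The claim is trivial if the last sum is zero, so normalize it to one. Put $\lambda=(r/(2C_0s))^{1/k}$ and $w_h=\lambda\sqrt{\theta_h}$. Call $h$ *heavy* if $w_h\ge2$, and *light* otherwise.

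Include each heavy $h$ in $\mathcal A$ independently with probability $1-e^{-\lambda\mu(h)}$. Then $E\sum_{\mathcal A}w_h\le\lambda^2$. Suppose that two indices in $R$ are separated by heavy sets of total $\mu$-weight above $2\log(2r)/\lambda$. They share a pattern with probability at most $(2r)^{-2}$. We can therefore fix $\mathcal A$ so that $\sum_{\mathcal A}w_h\le2\lambda^2$ and no such pair shares a pattern.

Averaging over $i\in R$ gives

$$\frac1r\sum_{i\in R}\sum_{h\in\mathcal A:\,h\ni i}\frac1{w_h}=\sum_{h\in\mathcal A}\frac{w_h}{\lambda^2}\le2,\qquad\frac1r\sum_{i\in R}\sum_{h\text{ light}:\,h\ni i}\mu(h)\le\frac2\lambda.$$

Hence at least $r/2$ indices are shallow and lie in light sets of total $\mu$-weight at most $8/\lambda$. By Step 1, they have at most $C_0\lambda^k=r/(2s)$ patterns. Some $s$ of them share a pattern, and their distances are at most $(2\log(2r)+16)/\lambda$. This proves (8).

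**Step 3: Partition and duality.** Put $A=\sum_h\mu(h)\sqrt{|h|}$. Remove strata by (8) as long as at least $2C_0s$ indices remain. A stratum removed from $r$ indices contributes at most $CA(\log\ell)s^{1+1/k}r^{-1/2-1/k}$ to $\sum_h\mu(h)\operatorname{cut}(\mathcal S,h)$. Since $k\ge2$, the sum over the successive values of $r$ satisfies

$$\sum_r s\,r^{-1/2-1/k}\le\int_1^\ell u^{-1/2-1/k}\,du\le\ell^{1/2-1/k}\log\ell.$$

The final remainder $R$ has between $s$ and $2C_0s$ indices. Split it arbitrarily into sizes in $[s,2s)$. It contributes at most $2\sum_h\mu(h)|h\cap R|\le CA\sqrt s$, and $\sqrt s\le s^{1/k}\ell^{1/2-1/k}$. Thus, for every $\mu$, some partition satisfies

$$\sum_h\mu(h)\operatorname{cut}(\mathcal S,h)\le C(\log\ell)^2(s/\ell)^{1/k}\sum_h\mu(h)\sqrt{\ell|h|}.$$

Apply von Neumann's minimax theorem to the finite game with payoff $\operatorname{cut}(\mathcal S,h)/\sqrt{\ell|h|}$. Since $\sqrt{\ell|h|}\le\sqrt2\,\phi_\ell(|h|)$, an optimal mixed strategy is the required random partition. ∎

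### A.3 Proof of Theorem 1

**Upper bound.** Each set $H_t=\{i:p_i>t\}$ is cut off by a halfspace, and
$$n\Delta(\mathcal S)=\int_0^1\operatorname{cut}(\mathcal S,H_t)\,dt.$$
Deleting the pilot units from a block can only decrease $\sqrt{|B\cap H_t|\,|B\setminus H_t|}$. Lemmas 1 and 2 therefore give

$$E\,\Delta(\hat{\mathcal S})\le C(\log n)^2(s/\sqrt n)^{1/k}\,\frac{E\,Q(\hat\sigma)}n+\frac Cn.$$

This proves (i).

**Lower bound.** Let $\alpha=e_1+\lambda\gamma$, where $\lambda=c_0n^{-1/2}$ and $\gamma$ is uniform on $[-1,1]^k$. Define the box

$$\mathcal B(w)=\{z:|z_1|\le w,\ \|z\|_\infty\le w/(2k\lambda)\}.$$

Its volume is at most $2w^k\lambda^{1-k}$. For $0<\eta<1/2$,

$$z\notin\mathcal B(w)\quad\Longrightarrow\quad P_\gamma(|z'\alpha|\le\eta w)\le2k\eta. \tag{9}$$

Indeed, if $\|z\|_\infty>w/(2k\lambda)$, the density of $z'\alpha$ is at most $k/w$. Otherwise $|z_1|>w$ and $|\lambda z'\gamma|\le w/2$.

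Take the logit link, $c_0=1/(4k)$, and $\eta=1/(4k)$. The pilot laws under $\alpha$ and $e_1$ have Kullback–Leibler divergence at most $k^2c_0^2/8$. Their total variation distance is thus at most $1/16$.

Put $w=c_1n^{-1/2}(s/\sqrt n)^{1/k}$. Give each ordered pair $i\ne j$ in a stratum $S$ the weight $1/(n|S|)\le1/(ns)$. The total weight lies in $[1/2,1]$. The expected number of target pairs with $X_i-X_j\in\mathcal B(w)$ is at most $2n^2w^k\lambda^{1-k}\le ns/4$, if $c_1$ is small.

Let $W$ be the weight of the pairs with $|(X_i-X_j)'\alpha|>\eta w$. If the pilot is generated under $e_1$, the strata are independent of $\gamma$, and (9) gives $EW\ge1/8$. If it is generated under $\alpha$, it follows that $EW\ge1/16$. The logistic derivative is bounded below on the relevant interval, so the prior mean of $E\Delta$ is at least $cw$. This proves (ii). ∎

### A.4 Proof of Proposition 1

We use the random-sign alternatives of nonparametric testing (Ingster and Suslina, 2003). Put $\omega=\lceil n^{2/(4r+1)}\rceil$ and $a=c_0\omega^{-r}$, so that $na^2\le c_0^2\sqrt\omega$. Let $X$ be uniform on $\{1/\omega,\dots,1\}^k$, and let $T$ be binary.

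Draw $J$ uniformly from $\{1,\dots,k\}$, and draw independent fair signs $\xi_1,\dots,\xi_\omega$. Set $\alpha_0=e_J$ and $F_0(l/\omega)=1/2+a\xi_l$. For small $c_0$, disjoint smooth bumps extend $F_0$ with the required derivative bounds.

Use the pair weights of A.3. Let $W_{ll'}$ be the weight of the ordered pairs whose $J$-th coordinates are $l/\omega$ and $l'/\omega$. Put $W=\sum_{l\ne l'}W_{ll'}$ and $A_l=\sum_{l'\ne l}W_{ll'}\xi_{l'}$. Then

$$\Delta=a\Big(W-\sum_l\xi_lA_l\Big).$$

Here $|A_l|$ is at most the share of target units at level $l$. This share has mean $1/\omega$ and, given $J$, is independent of the pilot and the signs. Flipping $\xi_l$ changes the pilot law by at most $Ca\sqrt{n/\omega}\le C\omega^{-1/4}$ in total variation. Therefore $\sum_l|E\xi_lA_l|=O(\omega^{-1/4})$.

If the pilot is generated with $p_0\equiv1/2$, the strata are independent of $J$. Pairs with identical covariates have expected weight at most $n\omega^{-k}=o(1)$. In this case $EW\ge1/(2k)-o(1)$.

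Given $J$, the $\chi^2$-divergence of the sign mixture from this null law is

$$E_{\xi,\xi'}\Big(1+\frac{4a^2}\omega\sum_l\xi_l\xi_l'\Big)^n-1\le e^{8n^2a^4/\omega}-1\le e^{8c_0^4}-1.$$

For small $c_0$ and large $n$, it follows that $EW\ge1/(4k)$ under the mixture. Hence $E\Delta\ge ca$. ∎

### A.5 Proof of Theorem 2 (i), (ii), and (iv)

Let $\Lambda=\sum(p_i-p_j)^2$, summed over the selected pairs. For one pair, the $\chi^2$-divergence from the symmetrized law is
$$\frac{(p_i-p_j)^2}{p_i(1-p_j)+p_j(1-p_i)}\le L(p_i-p_j)^2.$$
The total variation distance is $|p_i-p_j|/2$, so the Hellinger affinity is at most $e^{-(p_i-p_j)^2/8}$. By independence and Pinsker's inequality,

$$1-e^{-\Lambda/8}\le\mathrm{TV}\le\sqrt{L\Lambda/2}. \tag{10}$$

It suffices to construct enough pairs with $\Lambda\to0$ in probability. Surplus pairs are dropped. If too few are found, the rule returns arbitrary pairs.

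Normalize $\|\alpha_0\|=1$. Fix a small $\epsilon>0$, and let $V\le1$ be the oscillation of $p_0$ on $K=[\epsilon,1-\epsilon]^k$.

**Step 1: A direction.** Let $\hat a$ maximize $\sum_{i<j}(T_i-T_j)\operatorname{sgn}((X_i-X_j)'a)$, computed on the pilot, over a $1/n$-net of the sphere of polynomial size. This is the estimator of Han (1987); see also Sherman (1993). Let $\theta_a$ be the angle between $a$ and $\alpha_0$. We claim that, with probability at least $1-C/n$,

$$V\theta_{\hat a}\le C\sqrt{\log n/n}. \tag{11}$$

Consider the kernel
$$g_a=(T_1-T_2)\{\operatorname{sgn}((X_1-X_2)'\alpha_0)-\operatorname{sgn}((X_1-X_2)'a)\}.$$
Its mean is $2E[|p_1-p_2|;\text{ the signs differ}]$.

For $t$ strictly between the extremes of $p_0$ on $K$, the boundary of $\{p_0>t\}$ meets $K$ at some point $y$. Inside the ball of radius $\epsilon$ around $y$, consider the two wedges on which $(x-y)'\alpha_0$ and $(x-y)'a$ have opposite signs. Each has probability at least $c\theta_a$. A pair with one point in each wedge is discordant and is separated by the level $t$. Integrating over $t$ gives $Eg_a\ge cV\theta_a^2$.

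Given $X_1$, the signs differ only if $X_2$ lies in a double wedge of angle $\theta_a$. Hence $|E[g_a\mid X_1,T_1]|\le C\theta_a$. Put $\zeta=\sqrt{\log n/n}$. By (F2), the U-statistic of $g_a$ is within $C(\theta_a\zeta+\zeta^2)$ of its mean, simultaneously over the net. Comparing $\hat a$ with the net point nearest to $\alpha_0$ gives $V\theta_{\hat a}^2\le C(\theta_{\hat a}\zeta+\zeta^2)$. Multiplying by $V\le1$ proves (11).

**Step 2: A region where the score is known uniformly.** By Hoeffding's inequality and (F1), with probability at least $1-C/n$, the function $f=p_0$ satisfies

$$\Big|\sum_{i\in\text{pilot}:\,X_i\in A}(T_i-f(X_i))\Big|\le C_1\sqrt{N_A\log n}\quad\text{for all }A\in\mathcal A.$$

Let $\hat p$ be any function of the form (1) with this property. Put $\tau=C_2(\log n/n)^{1/3}$. For an integer $r$, let $A$ be either of the sets

$$\{p_0\ge(r+2)\tau,\ \hat p<(r+1)\tau\},\qquad\{p_0\le(r-1)\tau,\ \hat p\ge r\tau\}.$$

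Then $\tau N_A\le2C_1\sqrt{N_A\log n}$. By (F1) and B2, $A$ has volume at most $C\log n/(n\tau^2)=C\tau/C_2^3$ within the unit cube, where $C$ does not depend on $C_2$.

The sets $K_r=\{x\in[0,1]^k:r\tau\le\hat p(x)<(r+1)\tau\}$ are convex. Discard those of volume below $\epsilon\tau$, and shrink each of the others toward its centroid by the factor $1-\epsilon$. Let $R$ be the union of the shrunken sets. Its volume is at least $1-(k+2)\epsilon$.

Each $x\in R\cap K_r$ is the centroid of a copy of $\epsilon K_r$ contained in $K_r$. By (F3), every halfspace containing $x$ meets $K_r$ in volume at least $\epsilon^{k+1}\tau/e$. For large $C_2$, this exceeds $C\tau/C_2^3$, so $x$ lies in neither set $A$. Thus

$$|\hat p-p_0|\le2\tau\quad\text{on }R. \tag{12}$$

**Step 3: Pairs.** Condition on a pilot satisfying (11) and (12). For $0<\nu\le\log n$, put $w=n^{-1/2}(\nu/\sqrt n)^{1/k}$. Tile $\mathbb R^k$ with boxes of width $w$ along $\hat a$ and width $w\sqrt n$ in the other directions. Each box has volume $\nu/n$ and diameter $o(1)$.

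In each box contained in $K$, pair as many as possible of the target units that lie in $R$. Then delete the pairs whose values of $\hat p$ differ by more than $5\tau$.

On a box, $x'\alpha_0$ varies by at most $h=w(1+\theta_{\hat a}\sqrt{kn})$. Let $\tilde F$ be $F_0$ clipped to the range of $p_0$ on $K$. The oscillation of $p_0$ on a box in $K$ is at most $\tilde F(x'\alpha_0+h)-\tilde F(x'\alpha_0-h)$, for every $x$ in that box. Integrating over $x$ and using (11), these oscillations sum to at most
$$C(n/\nu)Vh\le C(n/\nu)w\sqrt{\log n}.$$
The expected number of pairs in a box is at most $C\min(\nu,\nu^2)$. So, before deletion,

$$E\sum|p_i-p_j|\le Cn\min(1,\nu)\,w\sqrt{\log n}.$$

By (12), deleted pairs have $|p_i-p_j|>\tau$. Their expected number is therefore $o(n\min(1,\nu))$. The remaining pairs have $|p_i-p_j|\le9\tau$, so

$$E\Lambda\le C(\log n)^{5/6}\min(1,\nu)\,\nu^{1/k}\,n^{1/6-1/(2k)}. \tag{13}$$

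For (i), take $\nu=\log n$. The usable region has probability at least $1-C\epsilon$, where this $C$ depends only on $k$ and $L$. At most $n/\log n$ of its units are left over in their boxes. For small $\epsilon$, at least $(1-\varepsilon)n/2$ pairs remain with probability tending to one. When $k=2$, (13) tends to zero.

For (ii), take $\nu=C_3n^{\kappa-1}/\log n\le1$. There are at most $n/\nu$ boxes in $K$. By the Cauchy–Schwarz inequality, the expected number of pairs before deletion is at least
$$c\sum_{\text{boxes }B\subset K}\{nP(B\cap R)\}^2\ge c'\nu n.$$
Changing one unit changes the number of pairs by at most one, so its variance is at most $n=o(\nu^2n^2)$. For large $C_3$, at least $n^\kappa/\log n$ pairs remain with probability tending to one. Since $(\kappa-1)(1+1/k)=1/(2k)-1/6$, the bound (13) is $O((\log n)^{-1/6})$.

For (iv), take $\nu=\log n$ again. The count of pairs is as in (i). If $V=0$, then $\Lambda=0$. Otherwise $V$ is a fixed positive number, and $\Lambda\le Cnh^2\le Cnw^2\log n\to0$. ∎

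### A.6 Proof of Theorem 2 (iii)

Suppose that a rule selects $M\ge n^{5/6}$ pairs. Let $X$ be uniform on $[0,1]^k$, and let $\alpha=e_1+\lambda\gamma$ as in A.3, with $c_0\le1$ chosen below.

Put $J=\lceil n^{1/3}\rceil$ and $\tau=1/(2J+4)$. For $0\le r\le J+1$, draw $u_r$ independently and uniformly from $I_r=[(r-1)/J,r/J)$. Define

$$F_0(v)=\frac14+\tau\sum_r1\{v>u_r\}.$$

Then A1, B1, and B2 hold. Let $I_r^+$ be $I_r$ enlarged by $1/(4J)$ on each side. For large $n$, $|x'\alpha-x_1|\le k\lambda<1/(4J)$. Let $N_r$ count the pilot units with $X_{i1}\in I_r^+$. This count is binomial with mean $O(\tau^{-2})$, so $Ee^{t\tau^2N_r}\le C_t$ for every fixed $t$.

**Step 1: The pilot says little about $\gamma$.** Let $\mathbb P_\gamma$ be the pilot law with the $u_r$ integrated out. We show that its total variation distance from $\mathbb P_0$ is at most $Cc_0$.

Change the direction from $e_1$ to $\alpha$ first in the even-numbered jumps and then in the odd-numbered ones. The intermediate law need not satisfy (1). The two changes are treated alike, so consider the first. Condition on the pilot covariates and on the odd $u_r$. The even jumps affect disjoint sets of units, so both laws factor over even $r$.

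For the $N_r$ units of one factor, use as reference the product Bernoulli law with jump $r$ switched off. The likelihood ratio is

$$\ell_\gamma=E_{u_r}\prod_i\big(1+1\{X_i'\alpha>u_r\}\psi_i\big),$$

where the $\psi_i$ are independent under the reference law, $E\psi_i=0$, and $|\psi_i|\le4\tau$. The coefficient of $\prod_{i\in S}\psi_i$ is $P(u_r<\min_{i\in S}X_i'\alpha)$. It differs from its value at $\gamma=0$ by at most $Jk\lambda$.

By Jensen's inequality, $1/\ell_0\le E_{u_r}\prod_i\omega_i$, where each $\omega_i$ equals $1$ or $1/(1+\psi_i)$. In either case, $E\omega_i=1+O(\tau^2)$, while $E\omega_i\psi_i$ and $E\omega_i\psi_i^2$ are $O(\tau^2)$. Expanding the square, the squared Hellinger distance is at most

$$E\frac{(\ell_\gamma-\ell_0)^2}{\ell_0}\le(Jk\lambda)^2\,E_{u_r}\prod_i\big(E\omega_i+2|E\omega_i\psi_i|+E\omega_i\psi_i^2\big)\le(Jk\lambda)^2e^{C\tau^2N_r}.$$

Summing over $r$ and averaging gives $CJ^3\lambda^2\le Cc_0^2$, which proves the claim. Fix $c_0$ so that the total variation distance is at most $1/4$.

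**Step 2: The jump positions remain uncertain.** Given $\gamma$ and the pilot, the $u_r$ are independent, because $u_r$ affects only units with $X_i'\alpha\in I_r$. Put $q_r=1/4+r\tau$.

The log likelihood ratio between two values of $u_r$ is a sum over a difference of nested halfspaces. Its terms are $a_r(T_i-q_r)-b_r$, with $|a_r|\le C\tau$ and $|b_r|\le C\tau^2$. Its absolute value is therefore at most

$$G_r=C\tau\sup_{A\text{ halfspace}}\Big|\sum_{i\in\text{pilot}:\,X_{i1}\in I_r^+,\,X_i\in A}(T_i-q_r)\Big|+C\tau^2N_r.$$

The posterior density of $u_r$ is at least $Je^{-G_r}$ on $I_r$. Note that $G_r$ is a function of the pilot alone.

Under $\mathbb P_0$, the units in this sum have $|p_i-q_r|\le2\tau$. Condition on the covariates and the jumps. By (F1) and the bounded differences inequality, the conditional mean of $e^{tG_r}$ is at most $e^{C_t(1+\tau^2N_r)}$. Hence $Ee^{tG_r}\le C_t$ for every fixed $t>0$.

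Define $\rho(x)=\max\{e^{G_r}:\operatorname{dist}(x_1,I_r)\le1/J\}$. Under $\mathbb P_0$, we have $E\rho(x)^k\le C$, and $\sup_x\rho(x)\le n^{1/100}$ with probability tending to one.

**Step 3: Most pairs have an index gap.** Put $w=c_1n^{-1/2}(M/n^{3/2})^{1/k}$, and order each selected pair by label. First generate the pilot under $\mathbb P_0$, independently of $\gamma$. The expected number of target pairs with $X_i-X_j\in\mathcal B(w\rho(X_i))$ is at most
$$Cn^2w^k\lambda^{1-k}\le Cc_1^kM.$$
Choose $c_1$ and $\eta$ small. By (9) and Markov's inequality, with probability at least $9/10$, at least $M/2$ selected pairs satisfy

$$|(X_i-X_j)'\alpha|>\eta w\rho(X_i). \tag{14}$$

Given $\gamma$, the density of $X'\alpha$ is bounded, and $nw$ grows polynomially. By Chernoff's bound, with probability tending to one, every interval of length $2wn^{1/100}$ contains at most $Cwn^{101/100}$ target index values.

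By Step 1, these two events and the bound $\sup\rho\le n^{1/100}$ hold together with probability at least $1/2$ when the pilot is generated under $\mathbb P_\gamma$.

**Step 4: Many gaps contain a jump.** Condition on $\gamma$ and on everything the rule uses, on the event just described. For each pair satisfying (14), take the interval of length $\eta w\rho(X_i)$ that starts at $X_i'\alpha$ and extends toward $X_j'\alpha$. It meets only intervals $I_r$ within $1/J$ of $X_{i1}$. By Step 2, the expected number of jumps in it is at least $\eta wJ$.

Let $D_r$ count these intervals containing $u_r$, and let $D=\sum_rD_r$. The $D_r$ are independent and bounded by $Cwn^{101/100}$, while $ED\ge\eta wJM/2$. Since $JM\ge n^{7/6}$,
$$\operatorname{Var}D\le Cwn^{101/100}\,ED=o((ED)^2).$$
With conditional probability tending to one,

$$\Lambda\ge\tau^2D\ge c\,Mw/J\ge c'(M/n^\kappa)^{1+1/k}.$$

By (10), the prior mean of $E\,\mathrm{TV}$ stays away from zero along any subsequence on which $M/n^\kappa$ does. Since $\kappa>5/6$, such a subsequence eventually satisfies $M\ge n^{5/6}$. This proves (iii). ∎

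### A.7 Proof of Theorem 3

**Step 1: Expansion in one fold.** Condition on the pilot, the target covariates, and the randomization. The strata are then fixed, and the $Z_i$ are independent. Let $m_i$, $D_i$, and $D_i^{(2)}$ be $m$ and its first two $u$-derivatives at $(Z_i,\beta_0,p_i)$. Put $e_i=T_i-p_i$ and $\delta_i=\delta(X_i)$. Let $\bar\delta_i$ be the mean of $\delta$ over the stratum of $i$.

With $a_i=\hat p_i^A-p_i$ and $b_i=\hat p_i^B-p_i$, Taylor's theorem shows that the $i$-th summand of $\hat m_g(\beta_0)$ is

$$m_i+\tfrac12D_i(a_i+b_i)+\tfrac12D_i^{(2)}a_ib_i+O\big(\bar m(Z_i)(|a_i|^3+|b_i|^3)\big).$$

Let $\bar e_i^A$ and $\bar e_i^B$ be the means of $e_j$ over $A_i$ and $B_i$. We have $|a_i-\bar e_i^A|\le4|S|^{-1}\sum_{j\in S}|p_i-p_j|$, and likewise for $b_i$. Replacing $a_i,b_i$ by $\bar e_i^A,\bar e_i^B$ therefore changes the fold average by $O(E\Delta)$ in mean.

The variables $Z_i$, $\bar e_i^A$, and $\bar e_i^B$ are conditionally independent. The cubic remainder thus has mean $O(s^{-3/2})$. The quadratic terms are centered, and their sum over a stratum has bounded $L^2$-norm. Strata are independent, so the fold average of these terms has $L^2$-norm $O((ns)^{-1/2})$.

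The linear terms in a stratum sum to $\sum_{i\ne j}w_{ij}D_ie_j$, where $w_{ij}=1/|S|+O(s^{-2})$. This equals

$$\sum_j\{\bar\delta_j+O(1/s)\}e_j+\sum_{i\ne j}w_{ij}(D_i-\delta_i)e_j.$$

The $O(1/s)$ coefficients are conditionally nonrandom. In the last sum, terms with different unordered pairs are orthogonal. Both errors are therefore centered, with bounded variance per stratum. Consequently,

$$\hat m_g(\beta_0)=U_g+R_g,\qquad U_g=\frac1n\sum_{i\in\text{fold }g}(m_i+\bar\delta_ie_i).$$

By Theorem 1,

$$E\|R_g\|\le C\{E\Delta+s^{-3/2}+(ns)^{-1/2}\}\le C(\log n)^3n^{-1/2-1/(10k)}. \tag{15}$$

**Step 2: Uniform normality.** Given the pilot, the vectors $\sqrt n\,U_g$ are i.i.d. and centered, with bounded fourth moments. Let $\Omega$ be their conditional covariance matrix.

Under the conditioning of Step 1, the summands of $U_g$ are independent, with means $E[m_i\mid X_i]$. These means are i.i.d., centered, and independent of the pilot. The summands are therefore uncorrelated given the pilot. For a unit vector $v$, A4 now gives

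$$v'\Omega v\ge E\min_{c\in\mathbb R}E[(v'm_i-ce_i)^2\mid X_i]\ge1/L.$$

Apply Lyapunov's theorem and Chebyshev's inequality conditionally on the pilot, and use (15) with $G=O(\log n)$. Uniformly over the model,

$$\Omega^{-1/2}\sqrt{nG}\,\hat m(\beta_0)\xrightarrow{d}N(0,I_d),\qquad\frac nG\sum_g\hat m_g(\beta_0)\hat m_g(\beta_0)'=\Omega+o_p(1). \tag{16}$$

The normal limit also holds conditionally on the pilot, in probability.

The average of $\bar m(Z_i)(|a_i|+|b_i|)$ tends to zero in mean. The functions $m$ and $\partial_\beta m$ are Lipschitz in $(\beta,u)$ with constant $C\bar m$. Hence $\hat m$ and $\partial_\beta\hat m$ converge in probability, uniformly on $\mathfrak B$, to their population counterparts.

By A3, $\hat\beta$ is consistent and $\|\Gamma^{-1}\|\le L$. With probability tending to one, $\hat\beta$ is interior and $\hat\Gamma$ is invertible. The first-order condition then gives $\hat m(\hat\beta)=0$, and so

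$$\hat\beta-\beta_0=-(\Gamma^{-1}+o_p(1))\,\hat m(\beta_0). \tag{17}$$

The Lipschitz bound also gives $(n/G)\sum_g\|\hat m_g(\hat\beta)-\hat m_g(\beta_0)\|^2=O_p(1/G)$. Thus $\hat\Omega=\Omega+o_p(1)$. It follows that $\hat V^{-1/2}\Gamma^{-1}\Omega^{1/2}$ is, up to $o_p(1)$, an orthogonal matrix determined by the pilot. Since $nG/N\to1$, (16) and (17) prove (i).

**Step 3: The influence function.** Fix the distribution. For a function $f$, let $\bar f_i$ be its mean over the stratum of $i$. If $f$ is the indicator of a halfspace $H$, Lemmas 1 and 2 give

$$E\frac1n\sum_i(f(X_i)-\bar f_i)^2=\frac{E\operatorname{cut}(\hat{\mathcal S},H)}{2n}\le C(\log n)^2(s/\sqrt n)^{1/k}\to0.$$

A finite signed measure that vanishes on all halfspaces has zero Fourier transform. The span of halfspace indicators is therefore dense in $L^2(P_X)$. Averaging within strata is a contraction in the empirical $L^2$-norm, so the convergence to zero extends to every $f\in L^2(P_X)$, and in particular to $\delta$.

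The $e_i$ are conditionally independent and centered. Hence $(nG)^{-1/2}\sum_i(\bar\delta_i-\delta_i)e_i\to0$ in $L^2$. The observations outside the target folds form a fixed set of size $o(N)$. Together with (15) and (17), this proves (ii). ∎

## References

[1] Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74.

[2] Abelson, R. P. and Tukey, J. W. (1963). Efficient utilization of non-numerical information in quantitative analysis: general theory and the case of simple order. *Annals of Mathematical Statistics*, 34.

[3] Arcones, M. A. (1995). A Bernstein-type inequality for U-statistics and U-processes. *Statistics & Probability Letters*, 22.

[4] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics*, 46.

[5] Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *Journal of the Royal Statistical Society B*, 82.

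[6] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

[7] Chazelle, B. and Welzl, E. (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4.

[8] Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4.

[9] Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10.

[10] Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*, 110.

[11] Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

[12] Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics*, 35.

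[13] Hansen, B. B. (2023). Matching calipers and the precision of index estimation. arXiv:2301.04109.

[14] Har-Peled, S. and Sharir, M. (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete & Computational Geometry*, 45.

[15] Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49.

[16] Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *Journal of Business & Economic Statistics*, 28.

[17] Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[18] Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

[19] Liu, Y. and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.

[20] Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*, 62.

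[21] Pimentel, S. D. and Huang, Y. (2023). Covariate-adaptive randomization inference in matched designs. arXiv:2207.05019.

[22] Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika*, 43.

[23] Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. *Journal of the American Statistical Association*, 79.

[24] Rosenbaum, P. R. and Rubin, D. B. (1985). Constructing a control group using multivariate matched sampling methods that incorporate the propensity score. *The American Statistician*, 39.

[25] Sävje, F. (2022). On the inconsistency of matching without replacement. *Biometrika*, 109.

[26] Seidel, R. (1995). The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, 5.

[27] Sharir, M. and Zaban, S. (2013). Output-sensitive tools for range searching in higher dimensions. arXiv:1312.6305.

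[28] Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica*, 61.

[29] Wang, L. and Zhou, X.-H. (2016). Robust estimation of propensity score weights via subclassification. arXiv:1602.06366.

[30] Xu, M. (2020). Learning on semiparametric models with monotone functions. Working paper, London School of Economics.

[31] Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13.
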